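# Nonlinear Dependent Component Analysis Without a Mixing Formula: Identifiability and Sample Complexity

Claude

*Autonomous unpublished manuscript*

***Abstract*—Latent components in the probability simplex are known to be identifiable from post-nonlinear mixtures, where each channel distorts a linear mixture. Standard physical mixing laws, such as those of Kubelka–Munk and Bruggeman, do not have this form. This work replaces the formula by one qualitative property, *betweenness*: a blend of two specimens gives a reading between their two readings. Under nondegeneracy conditions, we show that this property identifies K ≥ 3 components and all the mixing laws, up to a permutation and a choice of units. If the data fill the simplex, max{3, K−1} channels suffice, and this number is sharp. If they fill only a small region, K+1 channels reduce the problem to linear unmixing. In that case, N samples with noise level σ give a mean error of O(σ + log N/N) for every K, and the dependence on N is optimal up to the logarithm. No second derivatives are assumed.**

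***Index Terms*—nonlinear unmixing, dependent source, betweenness, identifiability, sample complexity, web geometry**

## I. Introduction

Blind unmixing recovers the proportions of $K$ materials from $M$ sensor channels without labeled examples. The proportions sum to one, so they are statistically dependent. Their identifiability under linear mixing is well understood [1]. Under unrestricted nonlinear mixing it fails completely, because any homeomorphism of the simplex turns one explanation of the data into another. The basic question is therefore how much one must know about the mixing process.

Yang *et al.* [2] and Lyu and Fu [3]–[5] showed that it suffices to know that the mixture is *post-nonlinear*, i.e., a linear mixture followed by an unknown distortion in each channel. This describes nonlinear sensors well. However, in pigment layers, powders and composites the materials themselves interact, and the resulting laws are generally not post-nonlinear [6]–[8]. Choosing a formula for such interactions is a central difficulty of nonlinear unmixing [9]. Results for broader classes of mixtures typically use auxiliary variables or a particular family of latent distributions [10], [11].

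In this work, we show that no formula is needed. We assume only that each channel has the betweenness property, which all the laws just mentioned share. There are three contributions.

First, we establish identifiability from data filling the simplex, with the smallest possible number of channels. For $K\ge4$, no redundant channel is needed. The key is a rigidity theorem for three families of lines near a corner.

Second, we treat data confined to an arbitrary connected open region, with merely continuous laws.

Third, we prove that the error in the components is at most a constant times the reconstruction error. This gives a nearly optimal finite-sample rate whose exponent does not depend on $K$.

## II. Background

### A. Post-Nonlinear Dependent Component Analysis

Let $\Delta=\{s\in\mathbb R^K:\mathbf 1^\top s=1,\ s\ge0\}$, with vertices $e_1,\dots,e_K$. We identify its affine hull with $\mathbb R^d$, where $d=K-1$, and take interiors, hyperplanes and gradients there. The Euclidean norm is $|\cdot|$. The post-nonlinear mixture (PNM) model is

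$$x_m=\gamma_m(a_m^\top s),\qquad s\in\Delta,\quad m=1,\dots,M,\tag{1}$$

with continuous invertible $\gamma_m$. The main result of [3], in its journal form, reads as follows.

**Theorem 1** *[4] Let $3\le K\le M\le K(K-1)/2$, and let the $a_m$ be generic. Suppose that invertible functions $f_m$ satisfy $\sum_m f_m(x_m)=1$ for all $s\in\Delta$, and that each $f_m\circ\gamma_m$ is twice differentiable. Then each $f_m\circ\gamma_m$ is affine.*

For $N$ samples, [4], [5] bound the mean square of $(f_m\circ\gamma_m)''$ by $O(N^{-1/4})$, assuming bounded fourth derivatives. These arguments differentiate an additive identity among the channels. Beyond (1), there is in general no such identity.

### B. Maps That Preserve Families of Hyperplanes: Prior Art

Our problem leads to a classical question of web geometry: must a map be projective if it keeps finitely many families of hyperplanes flat? In the plane, four families suffice. Kasner proved this for smooth maps [12], and Prenowitz proved it without differentiability [13]. In dimension $d$, the smooth statement holds for $d+2$ families [14], [15]. Related results for lines through finitely many fixed points are in [16]. With three planar families, nonprojective maps exist. Deciding when is Gronwall's problem [17], on which nothing below depends.

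The geometric content of our Theorem 3 extends [13] to higher dimensions and removes the smoothness from [14]. To our knowledge, the corner rigidity behind Theorem 2 and the linear stability estimate behind Theorem 4 are new.

## III. Proposed Approach

### A. Proposed Formulation

**Definition 1** *A mixing law is a continuous nonconstant function on $\Delta$ that is either constant or strictly monotone on every line segment. A betweenness mixture is a map $x=g(s)$ whose channels $g_1,\dots,g_M$ are mixing laws.*

This is the betweenness axiom of decision theory [18]. Besides (1), it holds for

$$x_m=\gamma_m\!\left(\frac{a_m^\top s}{b_m^\top s}\right),\qquad b_m>0.$$

This form covers two-constant Kubelka–Munk mixing [6] and intimate mixing with wavelength-dependent extinction [7]. Betweenness also holds for implicit laws

$$\sum_{k=1}^K s_k\,\varphi_{mk}(x_m)=0$$

with continuous, strictly decreasing $\varphi_{mk}$. Bruggeman's law [8] is the case $\varphi_{mk}(x)=(c_{mk}-x)/(c_{mk}+2x)$ with $c_{mk},x>0$. Different channels may follow different laws.

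Part (a) of the next lemma is standard; see [18].

**Lemma 1** *Let $g$ and $\tilde g$ be mixing laws.*

*(a) The level set of $g$ through an interior point is $H\cap\Delta$ for a hyperplane $H$.*

*(b) The maximum of $|g-\tilde g|$ over $\Delta$ is attained on an edge.*

*Proof:* (a) Let $t$ be the value at that point. By strict monotonicity along segments, every interior point of value $t$ is a limit of both $\{g<t\}$ and $\{g>t\}$. These two sets are disjoint, convex and relatively open, so a hyperplane $H$ separates them. Hence the level set and $H$ agree in $\operatorname{int}\Delta$. Both are closed and convex, so they agree in $\Delta$.

(b) An interior point $s$ is a convex combination of the vertices of its level polytope. These vertices lie on edges of $\Delta$, and $g$ equals $g(s)$ at each of them. By betweenness, $\tilde g(s)$ lies between the extreme values of $\tilde g$ at these vertices. Boundary points follow by continuity. ■

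One ambiguity is unavoidable. For $w>0$, the map

$$T_w(s)=\operatorname{Diag}(w)s\,/\,w^\top s$$

preserves $\Delta$ and its segments, so $g\circ T_w$ is again a betweenness mixture. This is a *change of units*, such as passing from volume fractions to mass fractions.

Given the set $\mathcal X$ of observations, we use the autoencoder criterion

$$\begin{aligned}\text{find }&\ \text{a betweenness mixture }\hat g\text{ and a continuous }f:\mathcal X\to\Delta\\ \text{s.t. }&\ \hat g(f(x))=x,\quad\forall x\in\mathcal X.\end{aligned}\tag{2}$$

We first take $\mathcal X=g(\Delta)$, as in Theorem 1. Call a mixture *embedded* if it is injective and $C^1$ on $\Delta$, with Jacobian of rank $d$ everywhere.

**Assumption 1** *On each triangle $\operatorname{conv}\{e_1,e_j,e_k\}$ with $1<j<k$, the following hold.*

1. *Through each relative interior point, some three channels have distinct level lines.*
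2. *At $e_1$, some three channels have pairwise nonparallel gradients within the triangle, and nonzero derivatives along both edges.*

**Theorem 2 (Identifiability)** *Let $K\ge3$, and let $g$ be an embedded betweenness mixture satisfying Assumption 1. If $\hat g$ is any embedded betweenness mixture with $\hat g(\Delta)=g(\Delta)$, then*

$$g=\hat g\circ\Pi\circ T_w$$

*for a permutation $\Pi$ and some $w>0$. Thus $f(g(s))=\Pi T_w(s)$ for all $s\in\Delta$.*

The hypotheses can be met whenever $M\ge\max\{3,K-1\}$. They hold for (1) with generic $a_m$ and continuous nonvanishing $\gamma_m'$, and for all betweenness mixtures that are $C^1$-close to such a model.

Next, let the components fill only a connected open set $U\subset\operatorname{int}\Delta$. Vectors in $\mathbb R^d$ are in *general position* if any $d$ of them are independent. Channels are in general position at a point if the normals of their level hyperplanes are.

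**Assumption 2** *At each point of $U$, some $K$ channels are in general position. At one point $p_0\in U$, some $K+1$ channels are.*

**Theorem 3 (Nonlinearity Removal)** *Let $K\ge3$, let $g$ be a betweenness mixture satisfying Assumption 2, and let $\mathcal X=g(U)$. For every solution of (2), the map $f\circ g$ is projective. That is, for a nonsingular $B$,*

$$f(g(s))=Bs\,/\,\mathbf 1^\top Bs,\qquad s\in U.\tag{3}$$

For finite samples, call a betweenness mixture *$\Lambda$-conditioned* if

$$\Lambda^{-1}|s-s'|\le|g(s)-g(s')|\le\Lambda|s-s'|,\qquad \operatorname{dist}(s,H_m(t))\le\Lambda|g_m(s)-t|\tag{4}$$

for all $s,s'\in\Delta$ and every level hyperplane $H_m(t)$ of every $g_m$. We observe $x_\ell=g(s_\ell)+v_\ell$ for $\ell=1,\dots,N$, where $N\ge2$. The noise is arbitrary subject to $|v_\ell|\le\sigma\le1$. The sample criterion is

$$\text{find a }\Lambda\text{-conditioned }\hat g\quad\text{s.t.}\quad\operatorname{dist}(x_\ell,\hat g(\Delta))\le\sigma,\ \ \forall\ell.\tag{5}$$

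The encoder is any Borel choice of $f(x)\in\arg\min_{s\in\Delta}|\hat g(s)-x|$. For a compact $Q\subset U$, its error is

$$\mathcal E(f)=\inf_{P\text{ projective}}\int_Q|P(f(g(s)))-s|\,ds.$$

**Theorem 4 (Sample Complexity)** *Let $K\ge3$, and let $g$ be $\Lambda$-conditioned and satisfy Assumption 2. Let the $s_\ell$ be i.i.d., with density at least $\rho_0>0$ on $U$. For any $u>0$, with probability at least $1-e^{-u}$, every solution of (5) satisfies*

$$\mathcal E(f)\le C\Big(\sigma+\frac{\log N+u}{N}\Big).$$

*Here $C$ depends only on $U,Q,\Lambda,\rho_0$ and the families of level hyperplanes of $g$.*

In each theorem, $\Phi=f\circ g$ keeps level hyperplanes flat, exactly or approximately. The proofs zoom in until each family is almost parallel, show that $\Phi$ is rigid there, and then spread the conclusion outward.

### B. Rigidity of Families of Hyperplanes

Let $d\ge2$. A *foliation* of an open set $U\subset\mathbb R^d$ will mean a partition into *leaves* $H\cap U$, where each $H$ is a hyperplane. Distances to a leaf are measured to its hyperplane. The unit normal is $\nu$, with its sign fixed locally. A function is *leafwise affine* if it is affine on each leaf. All functions are Borel. The symbol $\|\cdot\|_X$ denotes either the supremum norm or the $L^1$ norm on $X$; the arguments apply to both.

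**Lemma 2** *Let the ball $B(p,2\varrho)$ lie in $U$. The following hold with constants depending only on $d$ and the radii involved.*

*(a) If $L\ne L'$ are leaves and $y\in L\cap B(p,\varrho)$, then $\sin\angle(L,L')\le\operatorname{dist}(y,L')/\varrho$. On $L\cap B(y,\varrho/2)$, the distance to $L'$ is within a factor 2 of $\operatorname{dist}(y,L')$. In particular, $\nu$ is Lipschitz near $p$.*

*(b) Take $p$ as the origin. On a smaller ball, called the chart at $p$, the leaves are $\{a(t)^\top s=t\}$ with $a$ Lipschitz. The index $t$ and the projection $s^\perp$ of $s$ onto $\nu(p)^\perp$ are bi-Lipschitz coordinates.*

*(c) Let $X$ be a ball in the chart, and let $J$ index the leaves that meet the concentric ball $\frac12X$. Any leafwise affine $\lambda=b_0(t)+b(t)^\top s^\perp$ satisfies $\|(b_0,b)\|_J\le C\|\lambda\|_X$.*

*Proof:* (a) The signed distance to $L'$ is affine on $L$, with slope $\sin\angle(L,L')$. It has no zero on $L\cap B(y,\varrho)$, which gives both bounds.

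(b) Let $a(t)$ be the normal of the leaf through $t\nu(p)$, scaled so that $a(t)^\top\nu(p)=1$. For small $s$, the function $t-a(t)^\top s$ has slope in $[1/2,3/2]$, so its root is Lipschitz in $s$. The inverse coordinate map is $s=s^\perp+(t-a(t)^\top s^\perp)\nu(p)$.

(c) Each of these leaves meets $X$ in a disc of radius bounded below. On that disc, the norm of an affine function controls its coefficients. Now take the supremum or the integral over $t$. ■

Given several foliations, a possibly discontinuous map $\Psi:U\to\mathbb R^d$ has *defect* $r(\cdot)$ if each leaf $L$ can be assigned a hyperplane $\{\mu^\top y=\beta\}$, with $|\mu|=1$, such that $|\mu^\top\Psi(s)-\beta|\le r(s)$ on $L$. For foliation $i$, let $\mu_i(s),\beta_i(s)$ be the data assigned to the leaf through $s$. Then $\lambda_i(s)=\beta_i(s)-\mu_i(s)^\top s$ is leafwise affine, and

$$\big|\mu_i(s)^\top(\Psi(s)-s)-\lambda_i(s)\big|\le r(s).\tag{6}$$

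If $\Psi-\mathrm{id}$ and $r$ tend to zero uniformly, so does $\lambda_i$. Its slope along the leaves then tends to zero on compact sets. With suitable signs, this means

$$\mu_i-\nu_i\to0\quad\text{locally uniformly}.\tag{7}$$

**Lemma 3 (Propagation)** *Let $U$ be connected and carry finitely many foliations, some $d+1$ of which are in general position at each point.*

*(a) If $\Psi:U\to\mathbb{RP}^d$ maps each leaf into a hyperplane and is the identity on a ball, then $\Psi=\mathrm{id}$.*

*(b) For each $n$, let $\Psi_n$ have defect $r_n$ for foliations whose normals converge locally uniformly to the given ones. Suppose that $\Psi_n-\mathrm{id}$ and $r_n$ tend to zero uniformly, and that $\|r_n\|_U=O(\delta_n)$. If $\|\Psi_n-\mathrm{id}\|=O(\delta_n)$ on some ball, then this holds on every compact subset of $U$.*

*Proof:* Let $W$ be the union of the open balls on which the conclusion holds. If $W\ne U$, there is an open ball $B\subset W$ with a boundary point $p\in U\setminus W$. Shrink $B$ toward $p$ so that it lies in the charts at $p$. Among $d+1$ leaves in general position at $p$, at most one is tangent to $B$. Select $d$ foliations whose leaves through $p$ enter $B$.

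(a) For $y$ near $p$, the selected leaves through $y$ also enter $B$. Each is therefore mapped into its own projective closure. These $d$ hyperplanes meet only at $y$, so $\Psi(y)=y$.

(b) For each selected $i$, take a closed ball $X_i\subset B$ centered on the leaf through $p$. If $Y$ is a small neighborhood of $p$ and $n$ is large, every leaf of foliation $i$ that meets $Y$ also meets $\frac12X_i$. By (6), $\|\lambda_{n,i}\|_{X_i}=O(\delta_n)$. Lemma 2(c) gives the same bound on $Y$. By (7), the $d$ vectors $\mu_{n,i}$ are uniformly independent on $Y$. Hence (6) gives $\|\Psi_n-\mathrm{id}\|_Y=O(\delta_n)$.

In both cases $p\in W$, a contradiction. ■

Now fix a bounded convex open set $\Omega$ and unit vectors $\omega_i$ in general position. We consider two settings.

- **Interior setting:** there are $d+2$ vectors $\omega_i$.
- **Corner setting:** $d=2$, there are three vectors, and $\Omega$ is a triangle with a vertex at the origin. Neither of the edges $E_1,E_2$ at that vertex is orthogonal to any $\omega_i$.

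A *projective field* is a vector field $V(s)=b+As+(c^\top s)s$. Its flow consists of projective maps. The interior case of the next lemma is the infinitesimal form of the classical theorem [12], [14].

**Lemma 4** *Let $V:\Omega\to\mathbb R^d$ be continuous, with each $\omega_i^\top V$ affine on the hyperplanes orthogonal to $\omega_i$. In the interior setting, $V$ is a projective field. In the corner setting, $V$ is a polynomial, and it is a projective field if its normal component along each of $E_1,E_2$ is affine.*

*Proof:* Mollification preserves the hypothesis, and finite-dimensional spaces are closed. So we may assume that $V$ is smooth when proving the first two assertions.

*Interior setting.* Choose coordinates in which the $d+2$ linear forms are proportional to $v_1,\dots,v_d$, $\sum_i v_i$ and $\sum_i\kappa_iv_i$. By general position, the $\kappa_i$ are distinct and nonzero. At a given point, let $q(v)=D^2V(v,v)$. Each of these forms vanishes on $q(v)$ whenever it vanishes on $v$. In particular, $q_i(v)=v_i\sum_j\theta_{ij}v_j$.

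Fix $i\ne j$, and put $\alpha=\theta_{ii}-\theta_{ji}$ and $\beta=\theta_{jj}-\theta_{ij}$. Test the last two forms on vectors supported on $\{i,j\}$, with entries $(1,-1)$ and $(\kappa_j,-\kappa_i)$ respectively. This gives

$$\alpha+\beta=0,\qquad\kappa_j\alpha+\kappa_i\beta=0.$$

Thus $\alpha=\beta=0$, and $q(v)=(\theta^\top v)v$ with $\theta_i=\theta_{ii}$. For $i\ne j$ we obtain

$$\partial_j^2V_i=0,\qquad\partial_i^2V_i=\theta_i,\qquad2\partial_i\partial_jV_i=\theta_j.$$

Hence $\partial_j\theta_j=0$ and $\partial_j\theta_i=\frac12\partial_i\theta_j=\frac14\partial_j\theta_i$. So $\theta$ is constant and $V$ is a projective field.

*Corner setting.* Scale the three linear forms to $u,v,w$ with $u+v+w=0$. A homogeneous Taylor term $V^{(k)}$ of degree $k\ge2$ satisfies the same hypothesis as $V$. Its three components are therefore $u^{k-1}l_1$, $v^{k-1}l_2$ and $w^{k-1}l_3$, with $l_i$ linear, and they sum to zero. Write $l_3=\alpha u+\beta v$. The coefficient of $u^jv^{k-j}$ in the sum gives

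$$\alpha j+\beta(k-j)=0,\qquad2\le j\le k-2.$$

For $k\ge3$, the form $l_3$ determines $l_1$ and $l_2$. Hence $V^{(k)}=0$ for $k\ge5$ at every point, and $V$ is a polynomial of degree at most four. Also, $V^{(4)}$ is a multiple of

$$\big(u^3(v-w),\ v^3(w-u),\ w^3(u-v)\big).\tag{8}$$

Now expand at the vertex and impose the edge condition. For $k\ge2$, the form $\det(s,V^{(k)}(s))$ has degree $k+1$. It vanishes on five distinct lines, namely $u=0$, $v=0$, $w=0$ and the two edges.

For $k=2,3$ it is therefore zero, so $V^{(k)}=\phi(s)s$ with $\phi$ of degree $k-1$. For $k=2$ this is a projective field. For $k=3$, the quadratic $\phi$ is divisible by $u$, $v$ and $w$, so $\phi=0$. Finally, the determinant for (8) is proportional to

$$uvw\,(u^2+uv+v^2).$$

This vanishes on only three real lines. Hence $V^{(4)}=0$. ■

The next result passes from parallel families to arbitrary nearby ones, and from vector fields to maps. Its averaging step adapts a standard regularity device for functional equations [19].

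**Proposition 1 (Local Rigidity)** *In either setting, fix a closed ball $D\subset\Omega$. There are $\varepsilon,C>0$ with the following property. Let $\Omega$ carry foliations with $|\nu_i-\omega_i|\le\varepsilon$. Let $\Phi$ have defect $r\le\varepsilon$ and satisfy $|\Phi-\mathrm{id}|\le\varepsilon$. In the corner setting, assume also that $r=0$ and that $\Phi$ extends continuously to $\overline\Omega$, mapping $E_1,E_2$ into lines. Then some projective $P$ satisfies*

$$\|P\circ\Phi-\mathrm{id}\|_D\le C\|r\|_\Omega.$$

*Moreover, $P\to\mathrm{id}$ as $\sup|\Phi-\mathrm{id}|\to0$.*

*Proof:* In the corner setting we use the supremum norm. Choose $P$ to minimize the left side over a small, fixed, compact neighborhood of the identity. The last assertion is then immediate.

Suppose that no $\varepsilon,C$ work. We obtain examples with $\varepsilon_n\to0$ in which $\Psi_n=P_n\circ\Phi_n$ satisfies

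$$\delta_n:=\|\Psi_n-\mathrm{id}\|_D>n\|r_n\|_\Omega.$$

Here $\Psi_n\to\mathrm{id}$ uniformly, and $\Psi_n$ has defect $2r_n$ for large $n$. Put $V_n=(\Psi_n-\mathrm{id})/\delta_n$. By Lemma 3(b), $V_n$ is bounded in norm on compact sets. Divide the functions in (6) by $\delta_n$ and use (7). We obtain leafwise affine $\lambda_{n,i}$ with

$$\omega_i^\top V_n-\lambda_{n,i}\to0\quad\text{in norm on compact sets}.\tag{9}$$

*Step 1: compactness.* There is a relation $\sum_{i=1}^{d+1}c_i\omega_i=0$ with all $c_i\ne0$. By (9),

$$\sum_{i=1}^{d+1}c_i\lambda_{n,i}\to0.\tag{10}$$

Fix a point of $\Omega$ and work in its charts. Choose $e\perp\omega_1$ with $\omega_j^\top e\ne0$ for all $j\ne1$. Let $e_n(z)$ be the component of $e$ tangent to the leaf of foliation 1 through $z$. These fields are uniformly Lipschitz and converge to $e$. Take a smooth even $\chi$ with integral one and small support, and define

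$$S_n\phi(z)=\int\chi(\tau)\,\phi(z+\tau e_n(z))\,d\tau.$$

The maps $z\mapsto z+\tau e_n(z)$ are uniformly bi-Lipschitz, so the $S_n$ are uniformly bounded in either norm. Since $\chi$ is even, $S_n\lambda_{n,1}=\lambda_{n,1}$.

For $j\ne1$, change the integration variable to the leaf index $t$ of foliation $j$:

$$\tau(t,z)=\frac{t-a(t)^\top z}{a(t)^\top e_n(z)}.$$

This is monotone in $t$, since the segment crosses each leaf at most once. The denominator is bounded away from zero, and $a'$ is essentially bounded. Thus both $\tau$ and $\partial_t\tau$ are bounded and Lipschitz *in $z$*, uniformly in $t$ and $n$. In the notation of Lemma 2(c),

$$S_n\lambda_{n,j}(z)=\int\chi(\tau)\big[b_0(t)+b(t)^\top(z+\tau e_n(z))^\perp\big]\,|\partial_t\tau|\,dt.$$

By that lemma, $(b_0,b)$ is bounded in $L^1$. So the functions $S_n\lambda_{n,j}$ are uniformly bounded and uniformly Lipschitz near the chosen point.

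Applying $S_n$ to (10) shows that $\lambda_{n,1}$ is such a function plus a term tending to zero in norm. The same argument applies to the other indices. By (9) and the Arzelà–Ascoli theorem, a subsequence of $V_n$ converges in norm on compact sets to a continuous $V$.

*Step 2: the limit equation.* Let $v\perp\omega_i$ be small, and let $v_n(z)$ be its component tangent to the leaf of foliation $i$ through $z$. Then

$$\lambda_{n,i}(z+v_n(z))+\lambda_{n,i}(z-v_n(z))=2\lambda_{n,i}(z).$$

Locally, the maps $z\mapsto z\pm v_n(z)$ are uniformly bi-Lipschitz and converge to translations. We may therefore pass to the limit, and $V$ satisfies the hypothesis of Lemma 4.

*Step 3: the edges.* In the corner setting, $V$ is now a polynomial. Let $y$ lie in the relative interior of $E_j$. The leaves through points of $\Omega$ near $y$ are uniformly transversal to $E_j$. They therefore contain segments of fixed length in a fixed compact subset of $\Omega$. On these segments, $\lambda_{n,i}-\omega_i^\top V\to0$ and $\mu_{n,i}\to\omega_i$ uniformly. Linear extrapolation along the leaves gives the same limits near $y$.

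Since $r_n=0$, we have $\mu_{n,i}^\top V_n=\lambda_{n,i}$ exactly. Hence $V_n\to V$ uniformly near $y$, and at $y$ by continuity. For three such points of $E_j$, collinearity of the images gives

$$\det\big(\Psi_n(y_2)-\Psi_n(y_1),\ \Psi_n(y_3)-\Psi_n(y_1)\big)=0.$$

Divide by $\delta_n$ and let $n\to\infty$. It follows that the normal component of $V$ is affine on $E_j$.

*Step 4: the contradiction.* By Lemma 4, $V$ is a projective field. Let $F_n$ be its flow at time $-\delta_n$. Then

$$F_n\circ\Psi_n-\mathrm{id}=\delta_n(V_n-V\circ\Psi_n)+O(\delta_n^2),$$

which has norm $o(\delta_n)$ on $D$. Since $F_nP_n\to\mathrm{id}$, this contradicts the minimality of $P_n$. ■

### C. Identifiability Analysis

*Proof of Theorem 2:* The map $\Phi=\hat g^{-1}\circ g$ is a $C^1$ diffeomorphism of $\Delta$. Its derivative maps tangent cones onto tangent cones. It therefore preserves the dimension of the smallest face containing a point. By connectedness, it maps faces onto faces. After permuting the components, we may assume that it maps each face onto itself.

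Fix $T=\operatorname{conv}\{e_1,e_j,e_k\}$, and take $e_1$ as the origin of its plane. By Lemma 1(a), $\Phi|_T$ maps the level segments of each nonconstant channel into lines. Let $A$ be its derivative at the origin. As $\rho\downarrow0$, the maps

$$s\mapsto A^{-1}\Phi(\rho s)/\rho$$

converge to the identity uniformly on $T$. They also map both edges at the origin into lines. The rescaled foliations of the three channels in part 2 of Assumption 1 have normals converging uniformly to constants. Thus Proposition 1 applies in the corner setting for small $\rho$, and $\Phi$ is projective on a disc in $T$. By Lemma 3(a) and continuity, it is projective on all of $T$.

Since $\Phi$ fixes the three vertices, it is a change of units on $T$, with positive weights $(1,w_j,w_k)$. The weight $w_j$ is determined by the edge $[e_1,e_j]$, so it does not depend on $k$. Every edge of $\Delta$ lies in one of these triangles. Hence $\hat g\circ T_w=g$ on all edges, and Lemma 1(b) extends this identity to $\Delta$. ■

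*Proof of Theorem 3:* The map $g$ is injective on $U$, because $d$ independent hyperplanes meet in one point. Since $\hat g\circ\Phi=g$, the map $\Phi=f\circ g$ is continuous and injective. It is open by invariance of domain, and it maps leaves into hyperplanes by Lemma 1(a). The rest of the proof uses only these properties.

The image of a leaf is closed in $\Phi(U)$. By invariance of domain in dimension $d-1$, it is also open in its hyperplane. So the image leaves form foliations of a ball about $\Phi(p_0)$. By injectivity, general position is preserved.

We claim that $\Phi$ is bi-Lipschitz near $p_0$. Number $d+1$ foliations that are in general position there. Choose $\rho$ so small that, on $B(p_0,\rho)$ and on its image, their normals are almost constant and Lemma 2(a) applies. Let $y,y'$ be much closer to $p_0$ than $\rho$, lying on distinct leaves $L,L'$ of foliation 1. Put

$$h=\operatorname{dist}(y,L'),\qquad\tilde h=\operatorname{dist}(\Phi(y),\Phi(L')).$$

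Start at $z_0=y$, and move to $L'$ along the line common to foliations $3,\dots,d+1$. Return to $L$ along the line common to foliations $2,4,\dots,d+1$, and call the endpoint $z_1$. Repeating this gives

$$z_{j+1}-z_j=h_j(v_j-v_j').$$

Here $v_j,v_j'$ are the directions of the two lines, scaled to have component one along the normal of $L$ that points toward $L'$. Lemma 2(a) gives $h_j\asymp h$. By general position, all the vectors $v_j-v_j'$ are close to one nonzero vector. Hence $|z_k-z_0|\asymp kh$ while the path stays in the ball.

Stop when $|z_k-z_0|$ first exceeds $\rho/2$. The image points arise from the same construction for the image foliations, so $|\Phi(z_k)-\Phi(z_0)|\asymp k\tilde h$. By compactness and injectivity, both distances lie between positive constants independent of $y,y'$. Thus $\tilde h\asymp h$. Applying this to $d$ independent foliations proves the claim.

By Rademacher's theorem, $\Phi$ has a nonsingular derivative $A$ at some point $p$ where $d+2$ foliations are in general position. Apply Proposition 1, in the interior setting with $r=0$, to $s\mapsto A^{-1}(\Phi(p+\tau s)-\Phi(p))/\tau$ for small $\tau$. Then $\Phi$ is projective on a ball, and Lemma 3(a) finishes the proof. ■

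### D. Finite-Sample Analysis

*Proof of Theorem 4:* Write $R(s)=\operatorname{dist}(g(s),\hat g(\Delta))$ for the reconstruction error.

*Step 1: stability.* We claim that

$$\mathcal E(f)\le C\int_UR(s)\,ds.\tag{11}$$

The map $\Phi=f\circ g$ has defect $\Lambda R$. Indeed, assign to the leaf $\{g_m=t\}$ the level hyperplane of $\hat g_m$ at $t$, and apply (4). If $t$ is outside the open range of $\hat g_m$, use a limit of level hyperplanes at the nearer end of that range.

Suppose that (11) fails. Then there are pairs $(g_n,\hat g_n)$, with the level hyperplanes of $g_n$ fixed, such that $\mathcal E(f_n)>n\delta_n$, where $\delta_n=\int_UR_n$. The errors are bounded, so $\delta_n\to0$. The $R_n$ are $\Lambda$-Lipschitz, so they tend to zero locally uniformly. By (4), on compact sets,

$$\Lambda^{-2}|s-s'|-o(1)\le|\Phi_n(s)-\Phi_n(s')|\le\Lambda^2|s-s'|+o(1).$$

A subsequence therefore converges locally uniformly to a bi-Lipschitz map that sends leaves into hyperplanes. By the proof of Theorem 3, this limit is a projective map $P_0$.

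Choose a connected open $U'$, with compact closure in $U$, that contains $Q$ and $p_0$. On $U'$, the maps $P_0^{-1}\circ\Phi_n$ converge uniformly to the identity and have defect $CR_n$. Apply Proposition 1 in the $L^1$ norm, after rescaling a small fixed ball about $p_0$. It gives $P_n\to\mathrm{id}$ such that $P_nP_0^{-1}\Phi_n-\mathrm{id}$ has norm $O(\delta_n)$ on a ball. Lemma 3(b) extends this bound to $Q$. This contradiction proves (11).

*Step 2: generalization.* A solution of (5) satisfies $R(s_\ell)\le2\sigma$ for all $\ell$. By (4), it lies within a fixed uniform distance of $g$. Consider all $\Lambda$-conditioned mixtures within that distance.

By Lemma 1(b), uniform distances in this class are controlled by the restrictions to the edges. Bounded Lipschitz functions of *one* variable have $\epsilon$-nets of size $e^{C/\epsilon}$ [20]. Our class therefore has a $2^{-j}$-net of size at most $\exp(C_12^j)$ for each $j\ge0$.

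For a member of the $j$th net, with reconstruction error $\tilde R$, consider the set $\{\tilde R>2\sigma+2^{-j}\}$. If its probability exceeds

$$\pi_j=\big((C_1+1)2^j+u\big)/N,$$

then all samples miss it with probability at most $e^{-N\pi_j}$. Since $\sum_{j\ge0}e^{-2^j}<1$, a union bound shows that the samples hit every such set with probability at least $1-e^{-u}$.

On this event, compare a solution of (5) with its nearest net member. Since $|R-\tilde R|\le2^{-j}$, the samples miss the corresponding set. Hence

$$\Pr{}_s\{R(s)>2\sigma+2^{1-j}\}\le\pi_j,\qquad j\ge0.$$

As $R$ is bounded, summing over the dyadic levels gives

$$\mathbb E R\le2\sigma+\frac2N+C\sum_{j=0}^{\lceil\log_2N\rceil}2^{-j}\pi_j\le2\sigma+C\,\frac{\log N+u}{N}.$$

Finally, $\int_UR\le\mathbb ER/\rho_0$, and (11) completes the proof. ■

### E. Latent Component Identification

By (3), the encoded noiseless data satisfy

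$$Y=[f(x_1),\dots,f(x_N)]=BSD,$$

where $S=[s_1,\dots,s_N]$ and $D$ is diagonal. Since $U$ is connected, the sign of $B$ can be chosen to make $D$ positive. This is a linear mixture.

Recall that $S$ is *sufficiently scattered* if two conditions hold. First, $\operatorname{cone}(S)$ contains $\{y:\mathbf 1^\top y\ge\sqrt{K-1}\,|y|\}$. Second, the dual of $\operatorname{cone}(S)$ meets $\{y:\mathbf 1^\top y=|y|\}$ only along the coordinate axes. For a sufficiently scattered nonnegative factor and a nonsingular $B$, it is shown in [1] that

$$\min\ \det(\hat B^\top\hat B)\quad\text{s.t.}\quad Y=\hat B\hat S,\ \ \hat S\ge0,\ \ \hat S\mathbf 1=\mathbf 1$$

recovers that factor up to permutation and scaling of its rows.

The matrices $S$ and $SD$ generate the same cone. So if $S$ is sufficiently scattered, normalizing the columns of $\hat S$ returns $\Pi T_w(s_\ell)$ for all $\ell$. Pure pixels are not needed.

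## IV. Sharpness Results

### A. Number of Channels

For $K=2$, every homeomorphism of $\Delta$ preserves betweenness, so $K\ge3$ is necessary. An embedded mixture needs $M\ge K-1$. The only remaining case below the count in Theorem 2 is $K=3$, $M=2$.

In that case, take any injective linear $g$ whose channels each have distinct values at the vertices. Choose a short arc inside an edge whose level chords avoid the vertices. Let $\psi\ne\mathrm{id}$ be a smooth reparametrization of that edge, supported in the arc. Replace each level chord ending at a point $y$ of the arc by the chord ending at $\psi(y)$, keeping its value and its other endpoint.

If $\psi$ is $C^1$-close to the identity, this defines an embedded betweenness mixture $\hat g$. We have $\hat g(\partial\Delta)=g(\partial\Delta)$, so $\hat g(\Delta)=g(\Delta)$ by the Jordan curve theorem. But $\hat g^{-1}\circ g$ equals $\psi$ on the edge, and $\psi$ is not projective. Hence $\max\{3,K-1\}$ is sharp.

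In Theorem 3, $K+1$ cannot be replaced by $K$. Take $g(s)=s$, whose $K$ channels are in general position, and

$$\hat g_m(s)=\frac1K+\log\frac{1+s_m}{1+s_{m+1}},\qquad s_{K+1}:=s_1.$$

This betweenness mixture is injective, takes values in $\{\mathbf 1^\top x=1\}$, and fixes the barycenter. Its inverse solves (2) near the barycenter and is not projective. For $K=3$, this also shows that the boundary is essential in Theorem 2.

### B. Number of Samples

**Proposition 2** *Fix $K\ge3$ and $a_1,\dots,a_M\in\mathbb R^d$ in general position, with $M\ge K+1$. Let the samples be uniform on $U$ and noiseless, and let $Q$ have nonempty interior. There is $c>0$ such that, for large $N$ and any estimator $f$, some mixture $g_m(s)=\gamma_m(a_m^\top s)$ with slopes in $[1/2,3/2]$ has $\mathbb E\,\mathcal E(f)\ge c/N$.*

These mixtures share their level hyperplanes and a value of $\Lambda$. Theorem 4 therefore covers them with one constant.

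*Proof:* Put $h=1/N$. For each $m$, cut $\mathbb R$ into cells of length $h$, with an independent uniform offset. On each cell, let $\gamma_m(t)-t$ be $\xi$ times the trapezoid that vanishes at the ends and equals $h/8$ on the middle half. The weights $\xi$ are independent and uniform on $[-1,1]$.

Draw further points $z_0,\dots,z_{K+1}$ uniformly from small fixed balls in $Q$. Choose the balls so that $z_1,\dots,z_{K+1}$ always form a projective frame. Also arrange that some coordinate $I$ of $z_0$ in this frame is smooth, with derivative bounded below in a fixed direction $v$.

With probability at least some $c_0>0$, the following all hold:

- $z_0$ lies in the inner half of its ball;
- each $a_m^\top z_0$ lies in the middle quarter of its cell;
- these $M$ cells have $|\xi|\le1/2$, and contain no projection of a sample or of another $z_j$.

On this event, move $z_0$ by $c_1hv$ for a small constant $c_1$, and translate the $M$ weights so that $g(z_0)$ stays fixed. This operation preserves probability, the observed samples and all $g(z_j)$. It changes $I$ by at least $c_2h$, with $c_2>0$. So any estimate of $I$ from these observations errs by at least $c_2h/2$ with probability at least $c_0/2$.

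Suppose that the average of $\mathcal E(f)$ were below $ch$. By Markov's inequality, with probability at least $1-C\sqrt c$, one projective map would bring every $f(g(z_j))$ within $\sqrt c\,h$ of $z_j$. Since $I$ is projectively invariant, evaluating it at the points $f(g(z_j))$ would estimate it within $C\sqrt c\,h$. For small $c$, this is a contradiction. ■

## V. Conclusion

This work shows that dependent components in the simplex can be identified without knowing the form of the nonlinear mixing law. Betweenness and nondegeneracy suffice, with the minimum number of channels. With $K+1$ channels, the components can be learned on a small region at a rate within a logarithm of the best possible for post-nonlinear mixtures.

The constant in Theorem 4 comes from a compactness argument and is not explicit. The guarantees concern exact solutions of (2) and (5), and a provably efficient algorithm for finding them remains open.
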